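# Stability of Redundancy Systems with Processor Sharing at Critical Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study redundancy-$d$ systems with Poisson arrivals and $N$ identical processor-sharing servers, where $2\le d<N$. The replica sizes of a job may be dependent. Their minimum $Y$ is assumed to be positive with finite moments of all orders. Fluid limits place the stability threshold at $\tilde\rho=\lambda d\,\mathbb E[Y]/N=1$, but do not determine what happens there. If the smallest replica size is tied with positive probability, as it is for identical replicas, we prove that the system is positive recurrent if and only if $\tilde\rho\le1$. The expected latency then stays bounded up to and including critical load. If instead the joint survival function of the replica sizes is smooth near the diagonal, we compute a constant $\beta$ such that the critical system is positive recurrent for $\beta<-1$, null recurrent for $|\beta|\le1$ and transient for $\beta>1$. All three cases occur for i.i.d. replicas.

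**Keywords:** redundancy, processor sharing, stability, critical load

## 1. Introduction

In a redundancy-$d$ system each job is copied to $d$ of the $N$ servers, and all its replicas are removed when one of them completes. The job benefits from the best of $d$ queues, while the capacity spent on its other replicas is lost. This loss depends on the state of the system, which makes even the stability condition hard to find; see the survey [3].

*Gardner et al.* [6] showed that replication leaves the stability region unchanged under FCFS with i.i.d. exponential replicas.

*Anton et al.* [1] found the stability threshold under processor sharing (PS) for exponential job sizes, with either i.i.d. or identical replicas. In [2] they treated identical replicas with heterogeneous servers, general assignment structures and atomless light-tailed sizes.

*Raaijmakers, Borst and Boxma* [10], whose work is closest to ours, allowed an arbitrary joint distribution of the replica sizes $X_1,\dots,X_d$; see also [11]. They introduced the load
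$$\tilde\rho=\frac{\lambda d\,\mathbb E[\min_jX_j]}{N},$$
where $\lambda$ is the arrival rate. For stability of the fluid model they showed that $\tilde\rho<1$ is sufficient and $\tilde\rho\le1$ is necessary. They conjectured both statements for the stochastic system, and proved the first for identical replicas.

This paper addresses the gap between these two conditions, for the stochastic system itself. We assume that $2\le d<N$ and that $\min_jX_j$ is positive with all moments finite. One might expect instability at $\tilde\rho=1$, as in an $M/G/1$ queue. Indeed, for identical replicas the strict inequality is quoted as necessary and sufficient in [1, Section 1.1] and [3, Section 4.2]. We show that it is not necessary: whenever the smallest replica size can be tied, the critical system is stable and the number of jobs has finite stationary moments of all orders. For smooth joint distributions we classify the critical system completely and determine which moments are finite. To our knowledge these results are new. As a by-product, the proof confirms both conjectures of [10] under our assumptions. Table 1 gives a summary.

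*Table 1. Results for PS with $2\le d<N$, under assumption (1) below.*

| Replica sizes | $\tilde\rho<1$ | $\tilde\rho=1$ | $\tilde\rho>1$ |
|---|---|---|---|
| With ties (e.g. identical) | positive recurrent | **positive recurrent** | transient |
| Smooth, $\beta<-1$ | positive recurrent | **positive recurrent** | transient |
| Smooth, $-1\le\beta\le1$ | positive recurrent | **null recurrent** | transient |
| Smooth, $\beta>1$ | positive recurrent | **transient** | transient |

The intuition is as follows. When all queues hold about $L$ replicas, their lengths differ by order $\sqrt L$. If two replicas tie for the smallest size, the one in the faster queue finishes slightly earlier, which saves a fraction of the capacity of order $L^{-1/2}$. For smooth distributions the first-order effect cancels, and a drift of order $1/L$ remains. This is the critical order in the recurrence theory of *Lamperti* [9].

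Our last step uses Lyapunov functions from that theory; see [8] for borderline cases and path functionals. The description of queue lengths through attained service follows [10], and the monotonicity we use is that of [4]. The main work lies in computing the drift.

Section 2 describes the model. Section 3 states and proves the main theorem. Section 4 evaluates the criterion in examples, and Section 5 concludes. Two technical lemmas are proved in the appendix.

## 2. Model description

There are $N$ servers of unit speed, and $2\le d<N$. Jobs arrive according to a Poisson process of rate $\lambda$. For each job, $d$ servers are drawn uniformly without replacement, and the $i$th one drawn receives a replica of size $X_i$. The vectors $\mathbf X=(X_1,\dots,X_d)$ are i.i.d. across jobs and independent of everything else. When server $j$ holds $Q_j$ replicas, it serves each at rate $1/Q_j$. A job leaves all its servers when one of its replicas completes.

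The set $c$ of chosen servers is the *class* of the job. Since the servers are drawn in random order, we may take $\mathbf X$ to be exchangeable, and we index its coordinates by $c$. Write
$$Y=\min_jX_j,\qquad \bar F(\mathbf x)=\mathbb P(\mathbf X>\mathbf x),\qquad G(v)=\mathbb P(Y>v)=\bar F(v\mathbf 1),$$
where vector inequalities hold in every coordinate. Throughout we assume that
$$Y>0\text{ a.s.},\qquad \mathbb E[Y^p]<\infty\quad\text{for all }p>0.\tag{1}$$

Let $n(t)$ be the number of jobs, and let $B$ be the length of a busy period started by one job in an empty system. For $r\ge0$ put
$$J_r=\mathbb E\int_0^Bn(t)^r\,dt .$$
The system is *transient* if $\mathbb P(B=\infty)>0$, *positive recurrent* if $J_0<\infty$, and *null recurrent* otherwise. In the positive recurrent case it regenerates at the empty state and has a unique stationary distribution. For $r>0$ the stationary $r$th moment of $n$ is then $J_r/(J_0+1/\lambda)$.

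A *state* $S$ lists the classes and residual size vectors of the jobs present. Its *workload* $W$ is the sum over jobs of the smallest residual size, and we put $\|S\|=n+W$. We write $S\le S'$ if $S$ arises from $S'$ by deleting jobs and decreasing residual sizes.

**Lemma 1** (cf. [4]). *Let two systems start in states $S\le S'$. Suppose that every job entering the first also enters the second, at the same time and with the same class and sizes. Then the order is preserved at all times.*

*Proof.* While the order holds, each queue of the first system is no longer than its counterpart, so each common replica is served at least as fast there. Hence the order persists until the next arrival or departure, and no job leaves the second system before it leaves the first. Induction over these events finishes the proof. ∎

## 3. Stability analysis

Section 3.1 states the result. In Sections 3.2 and 3.3 we cut time into blocks, during which the queues stay nearly equal. Sections 3.4 and 3.5 compute the drift over one block, and Section 3.6 joins the blocks together.

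### 3.1 Main result

**Definition 1.** The replica sizes *have ties* if, with positive probability, $X_j=Y$ for at least two indices $j$. They are *smooth* if, for some $\epsilon_0>0$, the function $\bar F$ is $C^3$ on the cone
$$\mathcal K=\{\mathbf x>\mathbf 0:\max_jx_j<(1+\epsilon_0)\min_jx_j\},$$
and $(1+|\mathbf x|)^p|\mathbf x|^k|\nabla^k\bar F(\mathbf x)|$ is bounded on $\mathcal K$ for $k=1,2,3$ and every $p>0$.

Let
$$\theta=\frac{N-d}{d(N-1)}\in(0,1).$$
Let $V$ be a sum of i.i.d. variables with density $G/\mathbb E[Y]$, where the number of terms is independent of them and equals $k\ge1$ with probability $(1-\theta)\theta^{k-1}$. For smooth replica sizes define
$$K(v)=\int_v^\infty(\partial_{11}\bar F-\partial_{12}\bar F)(u\mathbf 1)\,du,\qquad
\beta=\frac{N-d}{\mathbb E[Y]}\int_0^\infty K(v)\,\mathbb E[\min\{V,v\}]\,dv.\tag{2}$$
The last integral converges, since $v|K(v)|=O((1+v)^{-p})$ for every $p$.

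**Theorem 1.** *Let $2\le d<N$ and assume (1).*

1. *If $\tilde\rho=1$ and the replica sizes have ties, then $J_r<\infty$ for all $r\ge0$.*
2. *If $\tilde\rho=1$ and the replica sizes are smooth, then the system is transient if and only if $\beta>1$. For each $r\ge0$, $J_r<\infty$ if and only if $\beta<-1-r$.*
3. *If $\tilde\rho<1$, then $J_r<\infty$ for all $r\ge0$. If $\tilde\rho>1$, the system is transient. Neither ties nor smoothness are needed here.*

**Corollary 1.** *Let $2\le d<N$, assume (1), and let the replica sizes have ties. The system is positive recurrent if and only if $\tilde\rho\le1$, and the expected latency is bounded uniformly over $\tilde\rho\in(0,1]$.*

*Proof.* The first claim follows from parts 1 and 3. By Little's law the expected latency is $J_1/(1+\lambda J_0)\le J_1$, and $J_1$ is nondecreasing in $\lambda$ by Lemma 1. ∎

### 3.2 Balanced states and blocks

Both $\tilde\rho$ and $\beta$ are invariant under a change of time unit, so we take $\mathbb E[Y]=1$. Then $G$ is a probability density with mean $m=\mathbb E[Y^2]/2$. Each class has arrival rate $\tilde\rho\alpha$, where $\alpha=1/\binom{N-1}{d-1}$.

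We write $|\cdot|$ for the maximum norm. For $x\in\mathbb R^N$, $\bar x$ is the average of the coordinates and $x^\perp=x-\bar x\mathbf 1$. The matrix
$$P_{ij}=\frac{\alpha}{d}\,\#\{c:i,j\in c\}$$
has diagonal entries $1/d$ and off-diagonal entries $(d-1)/(d(N-1))$. Hence $Px=\bar x\mathbf 1+\theta x^\perp$.

Convolutions are taken on $[0,\infty)$. Define the measures
$$U=\sum_{k\ge0}G^{*k},\qquad R=\sum_{k\ge0}\theta^kG^{*k}.$$
The measure $R$ is finite and has all moments. Stone's decomposition [12, 13] gives
$$U(dv)=m^{-1}dv+\omega(dv),\qquad\int(1+v)^p\,|\omega|(dv)<\infty\quad\text{for all }p.\tag{3}$$
The density $U*G$ of $U-\delta_0$ therefore tends to $1/m$. It is also bounded away from zero on bounded intervals, because $G$ is so near the origin. Thus $U$ dominates a positive multiple of Lebesgue measure.

The *level* of a state with $n$ jobs is its average queue length $L=nd/N$. With a level $L$ we associate
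$$\ell=\lceil L^{1/1000}\rceil,\qquad T=\ell^{15},\qquad \delta=\ell^{18}/\sqrt L .$$

**Definition 2.** A state of level $L$ is *balanced* if every job has smallest residual size at most $\ell$ and, for every class $c$ and every $\mathbf z\ge\mathbf 0$,
$$\Big|\#\{\text{class-}c\text{ jobs with residual vector}>\mathbf z\}-\alpha L\int_0^\infty\bar F(\mathbf z+v\mathbf 1)\,dv\Big|\le\ell^4\sqrt L.\tag{4}$$

**Definition 3.** A *block* starts in a balanced state of level $L$ and has arrivals at load $1+\zeta$, where $\zeta\in\{0,\pm\ell/\sqrt L\}$. Within a block, time $s$ stands for real time $Ls$. The block *succeeds* at the first integer $\tau\in[T,2T]$ at which the state is balanced and
$$|Q_j(s)-L|\le\ell^{17}\sqrt L\quad\text{for all }j\text{ and all }s\le\tau .$$
If there is no such integer, the block *fails* at $\tau=2T$. We write $\Sigma$ for the event of success and $L'$ for the level at time $\tau$.

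All estimates below hold for large $L$, uniformly over balanced initial states. The letters $C$ and $\gamma$ denote positive constants that do not depend on $L$. A quantity is *negligible* if it is $O(L^{-p})$ for every $p$. By Cauchy–Schwarz, a variable whose second moment is polynomial in $L$ has negligible expectation on an event of negligible probability. We use this without further comment.

Continue the arrivals of the block up to time $3T$. The arrival times and sizes $(u,\mathbf x)$ of class $c$ form a Poisson process $\Pi_c$ on $(0,3T]\times\mathbb R^d$ with intensity
$$\mu=(1+\zeta)\alpha L\,du\otimes\mathbb P(\mathbf X\in d\mathbf x).$$
Put $\tilde\Pi_c=\Pi_c-\mu$. Let $\Omega$ be the event that all these jobs have $Y\le\ell/2$ and that
$$|\tilde\Pi_c(\mathcal E)|\le\sqrt\ell\,\big(1+\sqrt{\mu(\mathcal E)}\big)\tag{5}$$
for every $c$ and every Boolean combination $\mathcal E$ of at most $10d$ half-spaces.

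For $\mathbf a\in\mathbb R^d$ let $A_0(\mathbf a)=\{\mathbf x:\mathbf x>\mathbf a\}$. For $j\in c$ let $A_j(\mathbf a)$ be the part of $A_0(\mathbf a)$ where $j$ is the smallest index minimizing $x_i-a_i$. Call a path $\mathbf a(v)$, $v\ge0$, *admissible* if $\mathbf a(0)=\mathbf 0$ and $\mathbf a(v)-v\mathbf 1$ is $\delta$-Lipschitz. Put
$$\mathcal E_k(s,\mathbf a)=\{(u,\mathbf x):0<u\le s,\ \mathbf x\in A_k(\mathbf a(s-u))\},$$
and write $\mathcal E_k(s)$ when $\mathbf a(v)=v\mathbf 1$. The next lemma says that the noise in these counts hardly depends on the service rates.

**Lemma 2.** *The probability of $\Omega^c$ is negligible. On $\Omega$, for all $c$, all $s\le3T$ and all admissible paths $\mathbf a$,*
$$|\tilde\Pi_c(\mathcal E_k(s,\mathbf a))-\tilde\Pi_c(\mathcal E_k(s))|\le L^{2/5}$$
*holds for $k=0$. For smooth replica sizes it also holds for $k\in c$.*

*Proof.* See Appendix A.2. ∎

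Define
$$\eta_i(s)=\sum_{c\ni i}\tilde\Pi_c(\mathcal E_0(s)).$$
This is a centered infinite-server queue length, determined by the arrivals alone. On $\Omega$ we have $|\eta|\le C\sqrt{\ell L}$ by (5).

### 3.3 Queue lengths within a block

Let $q_j(s)=Q_j(s)-L$ for $s\ge0$, and $q_j(s)=0$ for $s<0$. Define
$$I_j(s,v)=\int_{s-v}^sq_j(u)\,du,\qquad a_j(s,v)=\int_{s-v}^s\frac{L}{L+q_j(u)}\,du,\qquad \mathbf a_c=(a_j)_{j\in c}.$$
For $v\le s$, $a_j(s,v)$ is the service that server $j$ gives to a replica during $[s-v,s]$. Let $\sigma_j(s,\cdot)$ be the inverse of $a_j(s,\cdot)$, and put
$$D_i(s)=\alpha L\sum_{c\ni i}\mathbb E_X\Big[\frac1d\sum_{j\in c}\sigma_j(s,Y)-\min_{j\in c}\sigma_j(s,X_j)\Big].$$
Here $\mathbb E_X$ integrates over a fresh size vector, with the path $q$ held fixed.

**Lemma 3.** *On $\Omega$, for $0\le s\le3T$,*
$$q=P(G*q)-D+e,\qquad
e(s)=\begin{cases}O(\ell^4\sqrt L),&s<2\ell,\\ \zeta L\mathbf 1+\eta(s)+O(L^{2/5}),&s\ge2\ell.\end{cases}\tag{6}$$
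*Moreover,*
$$0\le D_i\le(P(G*q))_i-G*\min_jq_j+CL^{2/5},\tag{7}$$
$$U*\big(\min_je_j-CL^{2/5}\big)\le q_i\le U*\max_je_j,\qquad |q(s)|\le C(\ell^5+s\ell)\sqrt L.\tag{8}$$

*Proof.* Let $s_*$ be the first time at which $|q|>\ell^{17}\sqrt L$, and let $s\le\min\{s_*,3T\}$. The paths $\mathbf a_c(s,\cdot)$ are then admissible. Expanding the integrand of $a_j$ and inverting gives
$$a_j(s,v)=v-\frac{I_j(s,v)}L+O(\delta^2v),\qquad \sigma_j(s,y)=y+\frac{I_j(s,y)}L+O(\delta^2y).\tag{9}$$
Note that $L\delta^2=\ell^{36}\le L^{2/5}$.

By (4) with $\mathbf z=\mathbf a_c(s,s)$, the number of initial class-$c$ jobs still present is
$$\alpha L\int_s^\infty\bar F(\mathbf a_c(s,v))\,dv+O(\ell^4\sqrt L).$$
For $s\ge2\ell$ this number is zero and the integral is negligible. By Lemma 2, the number of later class-$c$ jobs present is
$$(1+\zeta)\alpha L\int_0^s\bar F(\mathbf a_c(s,v))\,dv+\tilde\Pi_c(\mathcal E_0(s))+O(L^{2/5}).$$
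Furthermore,
$$\int_0^\infty\bar F(\mathbf a_c(s,v))\,dv=\mathbb E_X\min_{j\in c}\sigma_j(s,X_j)=1+O(\delta),$$
and (9) gives $L\,\mathbb E_X\sigma_j(s,Y)=L+G*q_j(s)+O(L\delta^2)$. Summing over $c\ni i$ proves (6).

Choose $J$ uniformly among the indices $j\in c$ with $X_j=Y$. By exchangeability, $J$ is uniform on $c$ and independent of $Y$. Also
$$\min_{j\in c}\sigma_j(s,Y)\le\min_{j\in c}\sigma_j(s,X_j)\le\sigma_J(s,Y).$$
The right inequality gives $D_i\ge0$. The left one, with (9), gives the upper bound in (7).

By (6) and (7),
$$\max_j q_j\le G*\max_j q_j+\max_j e_j,\qquad \min_j q_j\ge G*\min_j q_j+\min_j e_j-CL^{2/5}.$$
Iteration yields the first part of (8), and (3) then yields the second. In particular $|q(s)|\le C\ell^{16}\sqrt L$. Since $q$ is right-continuous, this excludes $s_*\le3T$. ∎

Write $\xi=q^\perp$. Splitting (6) into its average and its zero-sum part, and using (7), we get
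$$\bar q=U*(\bar e-\bar D),\qquad \xi=R*(e-D)^\perp,\qquad |D|\le2\,G*|\xi|+CL^{2/5}.\tag{10}$$

**Lemma 4.** *On $\Omega$ the block succeeds. If in addition $D=O(L^{2/5})$ throughout, then $\tau=T$.*

*Proof.* By Lemma 3, the functions $q$, $e$ and $D$ are $O(T\ell\sqrt L)$, and so is $\int_0^{2T}|e|$. Evaluating the first identity of (10) at $2T$ and using (3) gives $\int_0^{2T}\bar D=O(T\ell\sqrt L)$. As $D\ge0$, some integer $t\in[T,2T]$ satisfies
$$\int_{t-4\ell}^t\bar D\le C\ell^2\sqrt L.\tag{11}$$
If $D=O(L^{2/5})$, we can take $t=T$. In view of (8), it suffices to show that the state at time $t$ is balanced.

In convolutions with $R$, $G*R$ or $\omega$, lags larger than $\ell$ contribute negligibly. The measure $G*R$ has a bounded density, and
$$G*|\xi|\le2\,G*R*(|e|+N\bar D).$$
So (10) and (11) give $|D|\le C\ell^2\sqrt L$ on $[t-3\ell,t]$. Applying (10) and (3) again, we find for $s\in[t-\ell,t]$ that
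$$|\xi(s)|\le C\ell^2\sqrt L,\qquad|\bar q(s)-\bar q(t)|\le C\ell^3\sqrt L .$$
Let $L_t=L+\bar q(t)$ be the level at time $t$. It follows that $\kappa_-v\le a_j(t,v)\le\kappa_+v$ for $v\le\ell$, where $\kappa_\pm=(L/L_t)(1\pm C\ell^3/\sqrt L)$.

Every job present at $t$ arrived after $t-\ell$ and has smallest residual size at most $\ell/2$. The number of class-$c$ jobs with residual vector above $\mathbf z$ thus lies between the two counts
$$\Pi_c\{(u,\mathbf x):t-\ell\le u\le t,\ \mathbf x>\mathbf z+\kappa_\pm(t-u)\mathbf 1\}.$$
By (5), both equal $\alpha L_t\int_0^\infty\bar F(\mathbf z+v\mathbf 1)\,dv+O(\ell^3\sqrt L)$. The value of $\ell$ associated with $L_t$ differs from the present one by at most one. Hence the state is balanced. ∎

### 3.4 Drift away from critical load and in the presence of ties

**Lemma 5.** *If $\zeta=\ell/\sqrt L$, then $\mathbb E[L'-L;\Sigma]\ge\gamma T\sqrt L$. If $\zeta=-\ell/\sqrt L$, or if $\zeta=0$ and the replica sizes have ties, then $\mathbb E[L'-L;\Sigma]\le-\gamma T\sqrt L$.*

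*Proof.* We work on $\Omega$ and use $L'-L=\bar q(\tau)$. If $\zeta=\pm\ell/\sqrt L$, then $\pm e_i\ge\ell\sqrt L/2$ from time $2\ell$ on. Both claims for $\zeta\neq0$ now follow from (8) and (3).

Let $\zeta=0$ and suppose there are ties. By (5),
$$\int_0^\tau\tilde\Pi_c(\mathcal E_0(s))\,ds=\int_0^\tau\tilde\Pi_c\{u\le\tau-v,\ \mathbf x>v\mathbf 1\}\,dv=O\big(\ell\sqrt{\ell LT}\big)=O(\ell^9\sqrt L),$$
since $v>\ell$ contributes negligibly. With (3) and (6) this gives $U*\bar e(\tau)=O(\ell^9\sqrt L)$. As $U$ dominates a multiple of Lebesgue measure, (10) yields
$$L'-L\le-\gamma\int_0^T\bar D+C\ell^9\sqrt L.\tag{12}$$

We next bound $\int_0^T\bar D$ from below by a functional of the arrivals alone. Let $\nu(dy)=\mathbb P(Y\in dy,\text{ the minimum is tied})$, and fix $0<y_0<y_1$ with $\nu([y_0,y_1])>0$. In case of a tie, choose a second minimizing index $J'\ne J$ uniformly. Given the tie and $Y$, the pair $(J,J')$ is uniform among ordered pairs of distinct servers in $c$, and
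$$\sigma_J(s,Y)-\min_{j\in c}\sigma_j(s,X_j)\ge\big(\sigma_J(s,Y)-\sigma_{J'}(s,Y)\big)^+ .$$
Apply this to a class containing servers 1 and 2. By (9),
$$\int_0^T\bar D\ge\gamma\,\Lambda(q_1-q_2)-CTL^{2/5},\qquad
\Lambda(g):=\int_0^T\!\!\int_{[y_0,y_1]}\Big|\int_{s-y}^sg\Big|\,\nu(dy)\,ds .$$
On functions vanishing at negative times, $\Lambda$ is a seminorm with $\Lambda(g)\le y_1\int_0^T|g|$. Put $g^0=R*(\eta_1-\eta_2)$. By (6) and (10),
$$\int_0^T|q_1-q_2-g^0|\le C\int_0^T\bar D+C\ell^5\sqrt L .$$
The triangle inequality therefore gives
$$\Lambda(g^0)\le C\int_0^T\bar D+C\ell^5\sqrt L.\tag{13}$$

It remains to estimate $\mathbb E\Lambda(g^0)$. Let $\phi_y=R*\mathbb 1_{[0,y)}$, extended by zero to negative arguments. Then $\mathbb 1_{[0,y)}\le\phi_y\le(1-\theta)^{-1}$ and $\int\phi_y=y/(1-\theta)$, and
$$R*\eta_i(t)=\sum_{c\ni i}\int\phi_{\min\mathbf x}(t-u)\,\tilde\Pi_c(du,d\mathbf x).\tag{14}$$
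Fix $s\in[y_1,T]$ and $y\in[y_0,y_1]$. By (14), $Z=\int_{s-y}^sg^0$ is a centered Poisson integral. Its integrand is bounded and has absolute $\mu$-integral $O(L)$. Hence $\mathbb EZ^4\le CL^2$.

Since $d<N$, some class contains server 1 but not server 2. For this class the integrand is at least $y_0/2$ when $u\in[s-y_0,s-y_0/2]$ and $\min\mathbf x\ge y_0$. Hence $\mathbb EZ^2\ge\gamma L$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\gamma\sqrt L .$$
Thus $\mathbb E[\Lambda(g^0);\Omega]\ge\gamma T\sqrt L$. As $T=\ell^{15}$, the claim follows from (12) and (13). ∎

### 3.5 Drift for smooth replica sizes

In this subsection the replica sizes are smooth and $\zeta=0$. Put $H_j(\mathbf a)=\mathbb P(\mathbf X\in A_j(\mathbf a))$.

**Lemma 6.** *Ties have probability zero, and $|\nabla H_j(\mathbf a)|\le C/|\mathbf a|$ on $\mathcal K$. If $v>0$ and $|\mathbf h|\le\delta v$, then*
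$$\Big(H_j-\frac{\bar F}d\Big)(v\mathbf 1+\mathbf h)=-K(v)\Big(h_j-\frac1d\sum_{i}h_i\Big)+O\big(\delta^2(1+v)^{-2}\big).$$

*Proof.* See Appendix A.1. ∎

The drift is now so small that the start of a block would mask it. We therefore look ahead. For a balanced state define
$$w=\mathbb E[W(4\ell)],$$
the expected workload at time $4\ell$ of the block started in that state. On $\Sigma$, let $w'$ be the value of $w$ at the state in which the block ends.

**Lemma 7.** *We have $w=(N/d)mL+O(\ell^6\sqrt L)$, and*
$$\mathbb E[w'-w;\Sigma]=T\big(\beta+O(1/\ell)\big),\qquad \mathbb E[(w'-w)^2;\Sigma]=2wT\big(1+O(1/\ell)\big).$$

*Proof.* Pathwise estimates below are made on $\Omega$.

*Step 1: linearization.* By symmetry, $\partial_j\bar F(v\mathbf 1)=G'(v)/d$, and $-G'$ is the density of $Y$. Taylor's formula and (9) give
$$L\int_0^\infty\bar F(\mathbf a_c(s,v))\,dv=L+\frac1d\sum_{j\in c}\mathbb E_XI_j(s,Y)+O(L\delta^2).$$
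Comparing with (9), we find $D=O(L^{2/5})$. So $\tau=T$ by Lemma 4. By (6) and (10),
$$\xi(s)=\xi^0(s)+O(L^{2/5})\quad\text{for }3\ell\le s\le3T,\qquad\text{where }\xi^0=R*\eta^\perp=O(\sqrt{\ell L}).\tag{15}$$

*Step 2: an exact formula for the drift.* Let $n_j$ be the number of jobs whose smallest residual size is at server $j$, with ties resolved by the smallest index. Then
$$W(s)=W(0)+M(s)+\int_0^sb,\qquad b=L\Big(\frac Nd-\sum_j\frac{n_j}{Q_j}\Big),$$
with $0/0=0$. Here $M$ is the compensated sum of the values $Y$ of the arriving jobs. It is a martingale with $\mathbb EM(s)^2=2(N/d)mLs$. We always have $|b|\le CL$. Since $\sum_j(n_j-Q_j/d)=0$, whenever all queues are nonempty
$$b=L\sum_j\Big(n_j-\frac{Q_j}d\Big)\frac{\xi_j}{Q_j\bar Q}.\tag{16}$$
By (8), $|b|\le C|\xi|\le C\ell^5\sqrt L$ on $[0,4\ell]$. Hence $w=W(0)+O(\ell^6\sqrt L)$. Integrating (4) along $\mathbf z=v\mathbf 1$, $0\le v\le\ell$, gives $W(0)=(N/d)mL+O(\ell^5\sqrt L)$. This proves the first claim.

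*Step 3: the first factor in (16).* Let $4\ell\le s\le3T$. Then $n_j(s)=\sum_{c\ni j}\Pi_c(\mathcal E_j(s,\mathbf a_c(s,\cdot)))$. Put
$$\chi_j(s)=\sum_{c\ni j}\Big(\tilde\Pi_c(\mathcal E_j(s))-\frac1d\tilde\Pi_c(\mathcal E_0(s))\Big)=O(\sqrt{\ell L}).$$
Lemmas 2 and 6, together with (9), give
$$n_j-\frac{Q_j}d=\chi_j+\int_0^\ell K(v)\big(I_j-(PI)_j\big)(s,v)\,dv+O(L^{2/5}).$$
Now $I-PI=(1-\theta)I^\perp$. Using (15) and (16), we obtain
$$b(s)=\frac1L\sum_j\xi^0_j(s)\Big(\chi_j(s)+(1-\theta)\int_0^\ell K(v)\int_0^v\xi_j^0(s-t)\,dt\,dv\Big)+O(L^{-1/20}).\tag{17}$$
In particular $|b(s)|\le C\ell$.

*Step 4: expectations.* The process $\xi^0$ depends only on the arrival times, the classes and the values $Y$. Given these, the location of each job's smallest replica is uniform on its class, so $\chi_j(s)$ has conditional mean zero. Hence $\mathbb E[\xi^0_j(s)\chi_j(s)]=0$.

The indicator vectors $\mathbf 1_c\in\mathbb R^N$ satisfy $\alpha\sum_c\|\mathbf 1_c^\perp\|_2^2=N-d$. So (14) gives
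$$\sum_j\mathbb E[\xi^0_j(s)\xi^0_j(s-t)]=L(N-d)\int_0^{s-t}\mathbb E[\phi_Y(v)\phi_Y(v+t)]\,dv .$$
For $t\le\ell$, extending the integral to infinity causes a negligible error. We claim that
$$\int_{\mathbb R}\mathbb E[\phi_Y(v)\phi_Y(v+t)]\,dv=\frac{\mathbb P(V>|t|)}{1-\theta}.\tag{18}$$
Both sides are continuous and integrable, so it suffices to compare Fourier transforms. The transform of $G$ is $\hat G(z)=(1-\mathbb Ee^{-izY})/(iz)$. The left side of (18) has transform
$$\frac{\mathbb E|1-e^{-izY}|^2}{z^2|1-\theta\hat G|^2}=\frac{-2\operatorname{Im}\hat G}{z\,|1-\theta\hat G|^2}.$$
Since $\mathbb Ee^{-izV}=(1-\theta)\hat G/(1-\theta\hat G)$, the right side has transform
$$-\frac2z\operatorname{Im}\frac{\hat G}{1-\theta\hat G},$$
which is the same. Taking expectations in (17) and recalling (2), we conclude that $\mathbb Eb(s)=\beta+O(L^{-1/20})$ for $4\ell\le s\le3T$.

*Step 5: one block.* On $\Sigma$ let $\tau'=\tau+4\ell'L'/L$, where $\ell'$ is associated with $L'$. Otherwise let $\tau'=\tau$. This is a stopping time bounded by $3T$, and $T\le\tau'\le T+5\ell$ on $\Omega$. The Markov property gives $\mathbb E[w';\Sigma]=\mathbb E[W(\tau');\Sigma]$. By optional stopping, up to a negligible error,
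$$\mathbb E[w'-w;\Sigma]=\mathbb E\int_{4\ell}^{\tau'}b=\beta T+O(TL^{-1/20}+\ell^2).$$
Finally, Steps 2 and 3 give $w'-w=M(T)+O(\ell^6\sqrt L)$. Since $\mathbb EM(T)^2=2(N/d)mLT$ and $\ell^6/\sqrt T\le1/\ell$, the second-moment estimate follows. ∎

### 3.6 Stability conditions for the stochastic system

We first connect balanced states with arbitrary ones.

**Lemma 8.** *(a) For all large $L_0$, every state $S$ can be extended, by adding jobs, to a balanced state with level between $L_0$ and $C(L_0+\|S\|^{1000})$.*

*(b) There are balanced states $S$ of arbitrarily high level such that, with positive probability, the busy period visits a state $S'\ge S$.*

*Proof.* Take a large integer $L$, put $\zeta=0$, and fix an outcome in $\Omega$ whose size vectors lie in the support of $\mathbf X$. Keep the jobs $(u,\mathbf x)$ with $u<T$ and $\mathbf x>(T-u)\mathbf 1$, and give them residual vectors $\mathbf x-(T-u)\mathbf 1$. By (5), the resulting state $S_L$ satisfies (4) with error $O(\sqrt{\ell L})$, and its level is $L+O(\sqrt{\ell L})$. It is therefore balanced. It stays balanced when the jobs of any $S$ with $\|S\|\le\ell/2$ are added, which proves (a).

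For (b), let $v_*>0$ be the least value of $T-u$ among the jobs of $S_L$. With positive probability the following happens in the first $v_*/2$ units of real time of the busy period: for each job $(u,\mathbf x)$ of $S_L$, a separate job of the same class arrives with sizes above $\mathbf x-v_*\mathbf 1/2$, and the first of these starts the busy period. The state at time $v_*/2$ then dominates $S_L$. ∎

*Proof of Theorem 1.* On $\Sigma$ we have $|L'-L|\le\ell^{17}\sqrt L$. Hence, for fixed real $p$,
$$\mathbb E[(L')^p-L^p;\Sigma]=pL^{p-1}\big(\mathbb E[L'-L;\Sigma]+O(\ell^{34})\big).\tag{19}$$
In the smooth critical case, also $|w'-w|\le C\ell^{17}\sqrt L$ on $\Sigma$. Lemma 7 and Taylor's formula then give, for each function $f$ of $w$ used below,
$$\mathbb E[f(w')-f(w);\Sigma]=T\Big(\beta f'(w)+wf''(w)+O\big(|f'(w)|/\ell\big)\Big).\tag{20}$$

Fix a large $L_0$. If $\tilde\rho<1$, we add independent arrivals in each block so that $\zeta=-\ell/\sqrt L$. If $\tilde\rho>1$, we thin the arrivals so that $\zeta=\ell/\sqrt L$. Both are possible at all levels $L\ge L_0$. If $\tilde\rho=1$, we take $\zeta=0$.

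*Finite moments.* Suppose that $\tilde\rho<1$, or that $\tilde\rho=1$ with ties, or that $\tilde\rho=1$ with smooth sizes and $\beta<-1-r$. We construct an upper-bound system that works in rounds:

1. Extend the current state to a balanced one by Lemma 8(a).
2. Run consecutive blocks, extending the state again after each failure, until a block succeeds with $L'<L_0$.
3. Now $\|S\|\le C_0$ for a constant $C_0$ depending on $L_0$. Wait for $C_0^2$ units of real time. Stop if the system is empty, and otherwise start a new round.

Since we only add jobs, this system dominates the original one by Lemma 1. If no job arrives during the wait, the system empties. So the number of rounds is dominated by a geometric variable.

Take $f=L^{r+2}$ in the first two cases and $f=w^{r+2}$ in the third. By Lemma 5 and (19), or by (20), the expected increment of $f$ on $\Sigma$ is at most $-\gamma TL^{r+1}$.

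During a block, $\|S\|$ grows by at most the sum of $1+Y$ over the arrivals. By (1) and Lemma 8(a), every moment of the level after an extension is thus polynomial in $L$. Failure has negligible probability by Lemmas 2 and 4. For large $L_0$, the full expected increment of $f$, including a possible extension, is therefore at most $-\gamma TL^{r+1}$ with a smaller $\gamma$.

The expected real-time integral of $n^r$ over a block is at most $CTL^{r+1}$, by (8). Summing the drift inequality shows that the expected integral over stage 2 is at most a constant times the initial value of $f$. By (1), that value has finite mean in the first round. In later rounds its conditional mean, given the past up to the start of the preceding wait, is bounded. The waits also have bounded expected cost. Summing over the rounds gives $J_r<\infty$.

*Recurrence for $\beta\le1$.* Let $\tilde\rho=1$ with smooth sizes, and use the same upper-bound system with $f=\sqrt{\log w}$. Here
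$$\beta f'+wf''=f'\cdot\Big(\beta-1-\frac1{2\log w}\Big).$$
By (20), the expected increment of $f$, including failures, is at most $-\gamma T/(w\log^{3/2}w)$. So $f$ is a nonnegative supermartingale during stage 2. Almost surely it is bounded and its conditional expected decrements have a finite sum. These two facts force stage 2 to end. Hence $B<\infty$ almost surely.

For the remaining claims we use a lower-bound system. Start in a state from Lemma 8(b), and run consecutive blocks until one fails or ends with $L'<L_0$. Let $k_*\le\infty$ be the number of blocks run. No jobs are added, and the system is nonempty throughout every successful block. By Lemmas 1 and 8(b), it suffices to prove each claim for this initial state.

*Transience.* If $\tilde\rho>1$, take $f=1/L$. If $\tilde\rho=1$ and $\beta>1$, take $f=w^{-p}$ with $0<p<\beta-1$. Set $f=1$ after a failure. By Lemma 5 and (19), or by (20), the expected decrease of $f$ on $\Sigma$ is at least a fixed power of $L$. This outweighs the negligible probability of failure, so the stopped sequence is a nonnegative supermartingale.

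On $\{k_*<\infty\}$ its final value is bounded below by a positive constant depending only on $L_0$. If the initial level is high enough, the initial value of $f$ is smaller than that constant. Then $\mathbb P(k_*=\infty)>0$, and the system is transient.

*Infinite moments.* Let $\tilde\rho=1$ and $\beta\ge-1-r$. Put $p=r+2$, $\varepsilon=1/2000$ and $f(w)=w^p-w^{p-\varepsilon}$. Since $\beta+p-1\ge0$,
$$\beta f'+wf''\ge\varepsilon(p-\varepsilon)\,w^{p-1-\varepsilon},$$
which dominates the error term in (20). Let $w_k$ be the value of $w$ after $\min\{k,k_*\}$ blocks, with value $0$ after a failure. Then $f(w_k)$ is a submartingale.

Suppose that the integral of $n^r$ up to the first empty time has finite mean. A block succeeds with conditional probability at least $1/2$, and then contributes at least $\gamma TL^{p-1}$ to this integral. Writing $L_k,T_k$ for the parameters after $k$ blocks, we find that
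$$\Theta=\sum_{k<k_*}T_kL_k^{p-1}$$
has finite mean. In particular $k_*<\infty$ almost surely.

Let $v_k=w_k^{p/2}$ and $\Delta_k=v_{k+1}-v_k$. Write $\mathbb E_k$ for expectation given the first $k$ blocks, and put $\tilde\Delta_k=\Delta_k-\mathbb E_k\Delta_k$. For $k<k_*$, Lemma 7 gives
$$v_k|\mathbb E_k\Delta_k|+\mathbb E_k\Delta_k^2\le CT_kL_k^{p-1}.$$
Consequently
$$v_k^2\le v_0^2+2\sum_{i<k}v_i\tilde\Delta_i+C\Theta+\sum_{i<k}\Delta_i^2 .$$
Let $\Gamma_k=\mathbb E\max_{i\le k}v_i^2$, which is finite. The Burkholder–Davis–Gundy inequality in $L^1$ and Cauchy–Schwarz give
$$\Gamma_k\le v_0^2+C\sqrt{\Gamma_k\,\mathbb E\Theta}+C\,\mathbb E\Theta .$$
So $\Gamma_k$ is bounded, and $\sup_kw_k^p$ is integrable. Dominated convergence now yields $f(w_0)\le\mathbb Ef(w_{k_*})\le CL_0^p$. This is false if the initial level is high enough. Hence $J_r=\infty$, and all parts of the theorem are proved. ∎

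## 4. Examples

Assumption (1) and $2\le d<N$ remain in force.

### 4.1 Ties

Identical replicas have ties, and so do i.i.d. replicas whose distribution has an atom. The same holds in the S&X model [7] with discrete i.i.d. slowdowns. In all these cases the exact stability condition is $\tilde\rho\le1$.

The restriction on $d$ matters: for $d=1$ and $d=N$ the expected latency is $\mathbb E[Y]/(1-\tilde\rho)$. Corollary 1 is in line with the simulations in [10, Section 4.3]. For identical replicas with $N=10$ and $\tilde\rho=0.95$, these show an expected latency of about 2 for $3\le d\le7$, against 20 for $d=1$ and $d=10$.

### 4.2 Smooth i.i.d. replicas

I.i.d. phase-type, gamma, Weibull and lognormal replicas are smooth. If the marginal distribution has survival function $\bar F_X$ and hazard rate $h$, then
$$K(v)=-\int_v^\infty h'(u)\,\bar F_X(u)^d\,du .$$
Exponential replicas have $\beta=0$, so the critical system is null recurrent. If $h$ is monotone and not constant, (2) gives $|\beta|\ge\gamma(N-d)$ for fixed $d$. For all large $N$, the critical system with smooth i.i.d. replicas is then positive recurrent if $h$ increases and transient if $h$ decreases.

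If $K(v)=Ae^{-zv}$, formula (2) reduces to
$$\beta=\frac{(N-d)A}{z^2\,\mathbb E[Y]}\cdot\frac{1-g}{1-\theta g},\qquad g=\frac1{\mathbb E[Y]}\int_0^\infty e^{-zv}G(v)\,dv .$$

**Example 1.** Let $d=2$ and take Erlang replicas with $\bar F_X(x)=(1+x)e^{-x}$. Then $K(v)=-e^{-2v}/2$, $\mathbb E[Y]=5/4$ and $g=13/40$, so
$$\beta=-\frac{27(N-1)(N-2)}{5(67N-54)}.$$
The critical system is null recurrent for $3\le N\le14$ and positive recurrent for $N\ge15$. Its stationary expected latency is finite exactly for $N\ge28$. The case $N=27$ lies on the boundary $\beta=-2$.

**Example 2.** Let $d=2$ and take hyperexponential replicas with $\bar F_X(x)=(e^{-x}+e^{-3x})/2$. Then $K(v)=e^{-4v}/4$, $\mathbb E[Y]=7/24$ and $g=31/70$, so
$$\beta=\frac{117(N-1)(N-2)}{28(109N-78)}.$$
The critical system is null recurrent for $3\le N\le28$ and transient for $N\ge29$.

## 5. Conclusion

For $2\le d<N$ and under (1), the stability threshold depends on the replica sizes only through $\mathbb E[Y]$. The behavior at the threshold depends on their joint distribution. Ties make the critical system stable with all moments finite. For smooth distributions, the constant $\beta$ determines both the recurrence class and the finite moments.

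Two cases are not covered. The first is that of sizes for which some moment of $Y$ is infinite, such as Pareto sizes. The second is critical load for distributions that neither have ties nor are smooth. It would also be interesting to determine which boundary points of the stability region are stable when the servers are heterogeneous.

## Appendix A

### A.1 Proof of Lemma 6

Fix $\mathbf a\in\mathcal K$ and a small $h>0$. For $k\ge1$, the events
$$\{(k-1)h<X_j-a_j\le kh<X_i-a_i\text{ for all }i\ne j\}$$
are disjoint. They have probabilities $\bar F(\mathbf a+kh\mathbf 1-h\mathbf e_j)-\bar F(\mathbf a+kh\mathbf 1)$, where $\mathbf e_j$ is the $j$th unit vector.

As $h\downarrow0$ along powers of two, their union increases to the event that $\mathbf X>\mathbf a$ and $j$ is the unique minimizer of $X_i-a_i$. The sum of their probabilities tends to $-\int_0^\infty\partial_j\bar F(\mathbf a+u\mathbf 1)\,du$. These integrals add up over $j$ to $\bar F(\mathbf a)$. So the minimizer is almost surely unique on $\{\mathbf X>\mathbf a\}$, and
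$$H_j(\mathbf a)=-\int_0^\infty\partial_j\bar F(\mathbf a+u\mathbf 1)\,du .$$
Taking $\mathbf a=v\mathbf 1$ with $v\downarrow0$ excludes ties.

Differentiating under the integral gives
$$|\nabla^kH_j(\mathbf a)|\le C|\mathbf a|^{-k}(1+|\mathbf a|)^{-2},\qquad k=1,2.$$
By exchangeability,
$$\partial_iH_j(v\mathbf 1)=-\int_v^\infty\partial_{12}\bar F(u\mathbf 1)\,du-K(v)\mathbb 1_{\{i=j\}}.$$
Since $\bar F=\sum_jH_j$, the function $H_j-\bar F/d$ vanishes at $v\mathbf 1$, and its $i$th partial derivative there is $-K(v)(\mathbb 1_{\{i=j\}}-1/d)$. Taylor's formula completes the proof. ∎

### A.2 Proof of Lemma 2

*The probability of $\Omega$.* By (1) and a union bound, the probability that some job has $Y>\ell/2$ is negligible.

The sets in (5) form a class of finite Vapnik–Chervonenkis dimension $k_0$. We use the relative deviation inequality of Vapnik and Chervonenkis [5, Theorem 5.1]. For the empirical measure $\pi_n$ of $n$ independent points with law $\pi$, it states that
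$$|\pi_n(\mathcal E)-\pi(\mathcal E)|\le t\sqrt{\max\{\pi_n(\mathcal E),\pi(\mathcal E)\}/n}$$
for all sets in the class, except with probability at most $8(2n+1)^{k_0}e^{-t^2/4}$. This bound implies $n|\pi_n(\mathcal E)-\pi(\mathcal E)|\le t\sqrt{n\pi(\mathcal E)}+t^2$.

Take $t=\log L$, and let $\mu_0$ be the total mass of $\mu$. Except with negligible probability, the number $n$ of points of $\Pi_c$ satisfies $|n-\mu_0|\le t\sqrt{\mu_0}$. Conditioning on $n$ and taking $\pi=\mu/\mu_0$ gives
$$|\tilde\Pi_c(\mathcal E)|\le Ct\sqrt{\mu(\mathcal E)}+t^2$$
for all $\mathcal E$, again except with negligible probability. This implies (5).

*Brackets.* Let $\boldsymbol\kappa=\mathbf 1$ if $k=0$, and $\boldsymbol\kappa=3\mathbf 1-2\mathbf e_k$ if $k\in c$. For $k\in c$, the set $A_k(\mathbf a)$ is given by the lower bound $a_k$ on $x_k$ and the lower bounds $a_i-a_k$ on $x_i-x_k$. Hence in both cases
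$$|\mathbf a-\mathbf a'|\le\varepsilon\quad\Longrightarrow\quad A_k(\mathbf a'+\varepsilon\boldsymbol\kappa)\subseteq A_k(\mathbf a)\subseteq A_k(\mathbf a'-\varepsilon\boldsymbol\kappa).\tag{21}$$
For an admissible path and $1/L\le\varepsilon\le1$, we claim that
$$\int_0^\ell\mathbb P\big(\mathbf X\in A_k(\mathbf a(v)-\varepsilon\boldsymbol\kappa)\setminus A_k(\mathbf a(v)+\varepsilon\boldsymbol\kappa)\big)\,dv\le C\ell\varepsilon.\tag{22}$$
For $k=0$, the function $\min_j(X_j-a_j(v))$ decreases at rate at least $1/2$. It thus spends time at most $4\varepsilon$ in $(-\varepsilon,\varepsilon]$, which proves (22).

For $k\in c$ and $v\ge C\varepsilon$, the segment between $\mathbf a(v)\pm\varepsilon\boldsymbol\kappa$ lies in $\mathcal K$. By Lemma 6 the integrand is then at most $C\varepsilon/v$. The integral is therefore $O(\varepsilon\log L)$, which again proves (22).

*Approximation by polyhedra.* Work on $\Omega$. The part of $\mathcal E_k(s,\mathbf a)$ with $s-u>\ell$ contains no points and has negligible measure. We therefore restrict all sets to ages $v=s-u\le\ell$.

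Cut $[0,\ell]$ into at most $2\ell L^{1/6}$ cells of length at most $L^{-1/6}$. On the cell with left endpoint $v_0$ put
$$\mathbf a^\circ(v)=\mathbf a(v_0)+(v-v_0)\mathbf 1 .$$
Then $|\mathbf a-\mathbf a^\circ|\le\varepsilon:=\delta L^{-1/6}$. By (21), the sets $\mathcal E^\pm=\mathcal E_k(s,\mathbf a^\circ\mp\varepsilon\boldsymbol\kappa)$ satisfy
$$\mathcal E_k(s,\mathbf a+2\varepsilon\boldsymbol\kappa)\subseteq\mathcal E^-\subseteq\mathcal E_k(s,\mathbf a)\subseteq\mathcal E^+\subseteq\mathcal E_k(s,\mathbf a-2\varepsilon\boldsymbol\kappa).$$
So (22) gives $\mu(\mathcal E^+\setminus\mathcal E^-)\le CL\ell\varepsilon=C\ell^{19}L^{1/3}$.

The paths $\mathbf a^\circ\mp\varepsilon\boldsymbol\kappa$ stay within $2\delta\ell$ of $v\mathbf 1$. By (21) and (22) it follows that $\mu(\mathcal E^\pm\triangle\mathcal E_k(s))\le CL\delta\ell^2$. Within each cell, (5) applies to both $\mathcal E^\pm\setminus\mathcal E_k(s)$ and $\mathcal E_k(s)\setminus\mathcal E^\pm$. Summing over the cells and using Cauchy–Schwarz,
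$$|\tilde\Pi_c(\mathcal E^\pm)-\tilde\Pi_c(\mathcal E_k(s))|\le C\sqrt\ell\,\Big(\ell L^{1/6}+\sqrt{\ell L^{1/6}\cdot L\delta\ell^2}\Big)\le C\ell^{11}L^{1/3}.$$
Finally, $\tilde\Pi_c(\mathcal E_k(s,\mathbf a))$ lies between $\tilde\Pi_c(\mathcal E^-)-\mu(\mathcal E^+\setminus\mathcal E^-)$ and $\tilde\Pi_c(\mathcal E^+)+\mu(\mathcal E^+\setminus\mathcal E^-)$. The total error is $O(\ell^{19}L^{1/3})$, which is below $L^{2/5}$ for large $L$. ∎

## References

[1] E. Anton, U. Ayesta, M. Jonckheere, I.M. Verloop. On the stability of redundancy models. *Operations Research* 69 (2021). arXiv:1903.04414.

[2] E. Anton, U. Ayesta, M. Jonckheere, I.M. Verloop. Improving the performance of heterogeneous data centers through redundancy. *Proc. ACM Meas. Anal. Comput. Syst.* 4 (2020). arXiv:2003.01394.

[3] E. Anton, U. Ayesta, M. Jonckheere, I.M. Verloop. A survey of stability results for redundancy systems. arXiv:2103.10942 (2021).

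[4] T. Bonald, A. Proutière. On stochastic bounds for monotonic processor sharing networks. *Queueing Systems* 47 (2004), 81–106.

[5] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9 (2005), 323–375.

[6] K. Gardner, M. Harchol-Balter, A. Scheller-Wolf, M. Velednitsky, S. Zbarsky. Redundancy-d: the power of d choices for redundancy. *Operations Research* 65 (2017).

[7] K. Gardner, M. Harchol-Balter, A. Scheller-Wolf, B. Van Houdt. A better model for job redundancy: decoupling server slowdown and job size. *IEEE/ACM Transactions on Networking* 25 (2017).

[8] O. Hryniv, M.V. Menshikov, A.R. Wade. Excursions and path functionals for stochastic processes with asymptotically zero drifts. *Stochastic Processes and their Applications* 123 (2013). arXiv:1208.0620.

[9] J. Lamperti. Criteria for the recurrence or transience of stochastic process I. *J. Math. Anal. Appl.* 1 (1960), 314–330; Criteria for stochastic processes II: passage-time moments. *J. Math. Anal. Appl.* 7 (1963), 127–145.

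[10] Y. Raaijmakers, S. Borst, O. Boxma. Stability of redundancy systems with processor sharing. *Proc. VALUETOOLS 2020*, 120–127. arXiv:1912.00681.

[11] Y. Raaijmakers, S. Borst, O. Boxma. Stability and tail behavior of redundancy systems with processor sharing. *Performance Evaluation* 147 (2021).

[12] M.S. Sgibnev. Stone's decomposition of the renewal measure via Banach-algebraic techniques. *Proc. Amer. Math. Soc.* 130 (2002), 2425–2430.

[13] C. Stone. On absolutely continuous components and renewal theory. *Ann. Math. Statist.* 37 (1966), 271–275.
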